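# The Price of Recursive Constraints in Partially Observable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Constrained POMDP (C-POMDP) limits expected cost at the initial belief only. Its optimal policies may therefore knowingly overspend later, and may be abandoned on re-planning. The Recursively-Constrained POMDP (RC-POMDP) of Ho et al. removes both defects by enforcing the budget after every history. We determine, up to constant factors, how much reward this can cost. Let $H=1/(1-\gamma)$ be the effective horizon, and let $D$ be the *recovery time* of the model, which is at most the diameter in the fully observable case. For any fixed number of constraints, and budgets a fixed margin above that of a safe fallback, the loss is $O(\sqrt{DH})$ at every budget and $O(D\log^2(2+H/D))$ on average over budgets. Both bounds are tight, including the second logarithm. They do not depend on the numbers of states, actions or observations, and they need no mixing, observability or non-degeneracy condition. They are attained by exactly admissible policies that occasionally switch between solutions of unconstrained POMDPs.

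## 1 Introduction

An agent acting under partial observability must often ration a resource, such as energy or mechanical wear. C-POMDPs express this as a bound on expected discounted cost. Ho et al. [2024] showed that such a bound conflicts with Bellman's principle of optimality. An optimal policy may deliberately break the budget on some histories, a behavior they call *stochastic self-destruction*, and re-planning may perform badly. Their RC-POMDP restores the principle by imposing the constraint at every history. In their experiments it often retained much of the C-POMDP reward, but they give no bound on the loss. Their algorithm handles one constraint and need not terminate.

**Example 1 (Drilling Rover).** A rover starts at a soft site with budget $H/2$. Drilling at a soft site earns $1/2$ and costs $0$. Drilling at a hard site earns $1$ and costs $1$. Relocating earns $0$, costs $1/2$, and leads to a site whose type is uniformly random and observed. Parking earns and costs nothing.

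Reward minus half the cost is at most $1/2$ per step, so no feasible policy earns more than $3H/4$. From either site, the plan "relocate once, then drill forever" meets the budget in expectation and earns $3H/4-3/4$. Half of the time, it spends almost twice the budget. Re-planning can make matters worse. After a relocation the rescaled remaining budget is again $H/2$, so a planner that keeps returning this plan relocates forever and earns nothing.

Yet consistency is almost free here. The rover can drill where it is until $\gamma^t\le1/2$, then look for a hard site and drill there. It never exceeds the budget and earns at least $3H/4-5/4$.

This paper shows that recursive constraints are cheap in every model in which good and bad luck wear off. The difficulty is that this property concerns optimal *values* only. A near-optimal *policy* may mix arbitrarily slowly, and every change of policy may waste $D$ steps of reward. We bound the cost fluctuations of such a policy by the geometry of the reward-cost frontier. We then construct a concave function just below that frontier which tells the agent when to re-plan and which Lagrange multiplier to use.

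Our contributions are (i) upper bounds on the gap between C-POMDP and RC-POMDP values, for any number of constraints, (ii) matching lower bounds, both at the worst budget and on average over budgets, and (iii) a re-planning rule that attains the upper bounds using unconstrained POMDP policies and a fallback.

**Related Work.** Haviv [1996] observed the failure of Bellman's principle in constrained MDPs and advocated sample-path constraints, which Ross and Varadarajan [1989] had studied for long-run averages. Chatterjee et al. [2017] and McMahan and Zhu [2024] give algorithms for hard constraints on cumulative quantities. Walraven and Spaan [2018] combine unconstrained POMDP policies, as we do, but meet the constraint only in expectation.

The closest quantitative results come from online resource allocation, where the expectation constraint is called the fluid relaxation. For $T$ independent requests, the loss is $O(\sqrt T)$ [Gallego and van Ryzin, 1994]. Under regularity conditions, re-solving reduces it to a constant or a logarithm [Jasin and Kumar, 2012; Bray, 2024]. Degenerate cases are handled by changing the benchmark and restricting the request distribution [Bumpensanti and Wang, 2020; Chen and Wang, 2025; Zhang, 2026]. Infrequent re-solving appears in Bumpensanti and Wang [2020] and, with an endogenous Markov state, in Chen [2026]. For learning in constrained MDPs, Chen et al. [2022] obtain square-root bounds in terms of mixing times or the bias spans of the optimal constrained policy. We assume nothing about the mixing or bias of individual policies. To our knowledge, our bounds are new even for fully observable MDPs of diameter $D$.

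## 2 Constrained and Recursively-Constrained POMDPs

Fix a POMDP with finitely many states, actions and observations, transition function $T$, discount $\gamma\in(0,1)$ and initial belief $b_0$. Rewards lie in $[0,1]$ and costs in $[0,1]^n$. Write $R_t$ and $C_t$ for the expected reward and cost of action $a_t$ under the belief $b_t$.

Policies may be randomized and history-dependent. Their expected discounted reward and cost are $V_R^\pi$ and $V_C^\pi$. A belief is *reachable* if some policy produces it from $b_0$ with positive probability. Vector inequalities are componentwise. We write a budget as $Hc$ and call $c$ its *rate*.

**Definition 1 (Admissible Policy; Ho et al., 2024).** A policy is *admissible* at rate $c$ if, at every history $h_t$ of positive probability,
$$\sum_{k<t}\gamma^kC_k+\gamma^tV_C^\pi(h_t)\le Hc .$$

This is equivalent to
$$\sum_{t\ge0}\gamma^tC_t\le Hc\quad\text{almost surely.}\tag{1}$$
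Indeed, admissibility bounds every partial sum because costs are nonnegative. Conversely, conditioning (1) on $h_t$ gives admissibility.

**Definition 2 (Price).** Let $U(c)$ be the supremum of $V_R^\pi(b_0)$ subject to $V_C^\pi(b_0)\le Hc$. Let $U^{\rm rec}(c)$ be its supremum over policies admissible at rate $c$. The *price of recursive constraints* is
$$\Delta(c)=U(c)-U^{\rm rec}(c).$$

### 2.1 Recovery Time and Fallback

For $\lambda\in\mathbb R^n_{\ge0}$, let $V_\lambda(b)=\sup_\pi\,[V_R^\pi(b)-\lambda\cdot V_C^\pi(b)]$. This is the value function of an unconstrained POMDP.

**Definition 3 (Recovery Time).** An integer $D\ge1$ is a *recovery time* if
$$|V_\lambda(b)-V_\lambda(b_0)|\le D(1+\|\lambda\|_1)$$
for all $\lambda\ge0$ and all reachable $b$.

Every model has recovery time $\lceil H\rceil$. Standard span arguments [Platzman, 1980; Jaksch et al., 2010] often give a value independent of $\gamma$.

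**Proposition 1.** *Each of the following implies that $D$ is a recovery time.*

1. *The state is always known, and any state can be reached from any other in at most $D$ expected steps.*
2. *From every reachable belief, every policy reaches the belief $b_0$ in at most $D$ expected steps.*
3. *$T(s,a,s')\ge p\,T(\tilde s,a,s')$ for some $p>0$ and all $s,\tilde s,a,s'$, and $D\ge1+1/p$.*

Admissible policies need not exist, so we measure budgets from a level that can always be met.

**Definition 4 (Fallback Rate).** A vector $\underline c\in[0,1]^n$ is a *fallback rate* if, from every reachable belief, some policy is admissible at rate $\underline c$.

We call such a policy a *fallback*. It can be made deterministic by choosing one action in its support at each history. If some action is cost-free, then $\underline c=0$ is a fallback rate.

## 3 Theoretical Analysis of the Price

**Theorem 1 (Upper Bounds).** *For every $n\ge1$ and margin $\omega\in(0,1/2]$ there is a constant $K$ with the following property. For every model with recovery time $D$ and fallback rate $\underline c$, the box $\mathcal C=\underline c+[\omega,1]^n$ satisfies*
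$$\sup_{c\in\mathcal C}\Delta(c)\le K\sqrt{DH},\qquad \int_{\mathcal C}\Delta(c)\,dc\le KD\log^2\!\Big(2+\frac HD\Big).$$

The integral is well defined because $U$ and $U^{\rm rec}$ are monotone. By Markov's inequality, the price is at most $(K/p)D\log^2(2+H/D)$ outside a set of rates of volume $p$. Thus, for bounded $D$, Bellman's principle typically costs a polylogarithmic number of the $H$ effective steps of reward.

**Theorem 2 (Lower Bounds).** *There is an absolute constant $k>0$ with the following property. For every integer $D\ge3$ and every $H\ge D$, each of the inequalities*
$$\Delta(1/2)\ge k\sqrt{DH},\qquad \int_{1/2}^1\Delta(c)\,dc\ge kD\log^2\!\Big(2+\frac HD\Big)$$
*holds in some fully observable model with one constraint, fallback rate $0$ and recovery time $D$. If $H/D$ is sufficiently large, the second model has $\Delta(c)\ge kD\log^2(H/D)$ for every $c\in[1/2,3/4]$.*

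Adding identically zero costs shows that Theorem 1 is tight for every $n$.

The squared logarithm has the following source. There are about $\log(H/D)$ dyadic time scales between $D$ and $H$. At a typical budget, each scale can add a fluctuation of order $\sqrt{DH}$ to the total cost without increasing the order of the recovery time. These fluctuations can all be positively correlated, and repaying an overdraft of size $x$ costs about $x^2/H$.

**Remark 1.** The bounds are informative when the attainable reward is much larger than $D$. They say nothing useful about one-shot problems such as the cave example of Ho et al. [2024].

Theorem 1 is derived in the next section. All supporting proofs, and the proof of Theorem 2, are in the Appendix.

## 4 Lazy Re-Planning for RC-POMDPs

From now on, $K$ denotes constants that depend only on $n$ and $\omega$ and may change from line to line. If $H/D$ is bounded by such a constant, Theorem 1 follows from $\Delta\le H$. We therefore assume that $H/D$ is sufficiently large. Set
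$$Q=[0,3]^n,\quad r=\frac\omega8,\quad \Lambda=\frac4r,\quad \eta=\frac{3D(1+\Lambda)}H,$$
$$L_j=2^{j+1}D,\qquad \eta_j=24(1+\Lambda)2^{-j},\qquad\text{so that}\quad \eta_jL_j=16\eta H .$$
Here $\eta H$ bounds the reward lost in one change of policy, and $\eta_j$ is the corresponding tolerance at time scale $L_j$.

Let $\vartheta\in(0,1/2]$ be a small constant, fixed in Theorem 3, and let $J$ be the largest integer with $L_J\le\vartheta H$. For $j\le J$ we have $\gamma^{L_j}\ge1/2$ and $\eta/\eta_j\le\vartheta$. Also $\eta_J\le32\eta/\vartheta$.

**The Frontier.** Let $g(\lambda)=V_\lambda(b_0)/H$ for $\lambda\ge0$. For $\lambda\in\mathbb R^n$ with positive and negative parts $\lambda^\pm$, and $x\in Q$, define
$$\ell_\lambda(x)=g(\lambda^+)+\lambda^+\!\cdot x+\lambda^-\!\cdot(3\cdot\mathbf 1-x),\qquad f(x)=\min_{\|\lambda\|_1\le\Lambda}\ell_\lambda(x).$$
The affine function $\ell_\lambda$ has slope $\lambda$. Since $\ell_\lambda\ge\ell_{\lambda^+}$ on $Q$, the minimum may be restricted to $\lambda\ge0$. Hence $f$ is concave, nondecreasing and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$.

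On $Q$ we have $-\Lambda\le f\le1$, and $\ell_\lambda\le1+3\Lambda$ whenever $\|\lambda\|_1\le\Lambda$. Weak duality gives
$$0\le U(c)\le Hf(c)\qquad(c\in Q,\ c\ge\underline c).\tag{2}$$

**Lagrangian Policies.** For $\|\lambda\|_1\le\Lambda$, let $\pi_\lambda$ be any deterministic belief-based policy for the unconstrained reward $R-\lambda^+\!\cdot C$ whose value is within $D$ of optimal at every reachable belief.

While $\pi_\lambda$ runs, we debit the budget by a *charge* $\hat C_t\ge C_t$. Its $i$-th coordinate is $C_{t,i}$ if $\lambda_i\ge0$, and $3$ otherwise. A negative multiplier thus only discards budget, and $\ell_\lambda(\hat C_t)=g(\lambda^+)+\lambda^+\!\cdot C_t$. Let
$$M_j(\lambda)=\{x\in Q:\ell_\lambda(x)-f(x)\le\eta_j\}.$$
These compact sets decrease in $j$, and $M_0(\lambda)=Q$.

**Lemma 1.** *Run $\pi_\lambda$ from any reachable belief.*

1. *For every bounded stopping time $\tau$, $\ \mathbb E\sum_{t<\tau}\gamma^t(\ell_\lambda(\hat C_t)-R_t)\le\eta H$.*
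2. *Let $j\le J$ and $w_j=\sum_{t<L_j}\gamma^t$. Then $\mathbb E\sum_{t<L_j}\gamma^t\hat C_t=w_jx-2D\,\mathbf 1_+$ for some $x\in M_j(\lambda)$, where $\mathbf 1_+$ indicates the coordinates with $\lambda_i\ge0$.*

Control of conditional means at all scales gives control of fluctuations. The proof uses a dyadic martingale decomposition in the manner of Peligrad and Utev [2005]. A *Euclidean* norm is any norm induced by an inner product.

**Lemma 2 (Fluctuations).** *Let $|\cdot|$ be a Euclidean norm, and let $N_j$ be the diameter of $M_j(\lambda)$ in that norm. Let $m\le J$ and $c\in M_m(\lambda)$. Under $\pi_\lambda$, from any reachable belief, $Y_t=\sum_{k<t}\gamma^k(\hat C_k-c)$ satisfies*
$$\Big(\mathbb E\max_{t\le L_m}|Y_t|^2\Big)^{1/2}\le K\sum_{j\le m}N_j\sqrt{L_jL_m}.$$

**Smoothing.** We measure the sets $M_j(\lambda)$ by the curvature of a log-Laplace transform, as in the entropic barrier of Bubeck and Eldan [2015]. For $\lambda,\mu\in\mathbb R^n$, put
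$$G_j(\lambda)=\eta_j\log\Big(3^{-n}\!\int_Q e^{(f(x)-\lambda\cdot x)/\eta_j}dx\Big),$$
$$B_j(\mu,\lambda)=G_j(\mu)-G_j(\lambda)-\nabla G_j(\lambda)\cdot(\mu-\lambda).$$
The function $G_j$ is smooth and convex, so $B_j\ge0$. The point $x_j(\lambda)=-\nabla G_j(\lambda)$ is the mean of a positive density on $Q$, so it lies in the interior $Q^\circ$.

**Lemma 3.** *Let $\rho=\log\cosh$.*

1. *If $\|\lambda\|_1\le\Lambda$ and $z\in M_j(\lambda)-M_j(\lambda)$, then $B_j(\mu,\lambda)\ge\eta_j\,\rho\big(2^{-n-4}z\cdot(\mu-\lambda)/\eta_j\big)$ for all $\mu$.*
2. *If $\|\lambda\|_1\le\Lambda$, then $G_j(\lambda)+\lambda\cdot c\le\ell_\lambda(c)$.*
3. *If $h>0$ and $c+[-h,h]^n\subset Q$, then $G_j(\lambda)+\lambda\cdot c\ge f(c)-\Lambda h-n\eta_j\log(3/h)$ for all $\lambda$.*

**Certificates.** Define
$$\operatorname{dep}(c)=\min_i\min\{c_i-\underline c_i,\ \underline c_i+2-c_i\},\qquad \zeta=\frac{\operatorname{dep}}{4r}-1,\qquad \tilde f=\min(f,\zeta).$$
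Then $\tilde f$ is concave and equals $f$ on $\mathcal C$. It is at most $-1/2$ where $\operatorname{dep}\le2r$. By (2), it is at least $-1$ where $\operatorname{dep}\ge0$.

**Definition 5 (Certificate).** A concave function $\varphi:Q^\circ\to\mathbb R$ is a *certificate* if it satisfies two conditions.

- **(C1)** $\varphi\le f-\eta_J$ everywhere, $\varphi\le0$ where $\operatorname{dep}\le2r$, and $\varphi\ge-2$ where $\operatorname{dep}\ge r$.
- **(C2)** There are $\varepsilon_0,\dots,\varepsilon_J>0$ with $\sum_j\eta/\varepsilon_j\le\vartheta$ such that, for all $\|\lambda\|_1\le\Lambda$ and $\delta>0$, the function $u=(\varphi-\ell_\lambda+\delta)^+$ satisfies
$$\sum_{j=0}^J\varepsilon_j\int_{\{u>0\}}B_j(\nabla\varphi(y),\lambda)\,dy\le\delta\int_Qu(y)\,dy .$$

We call $\{u>0\}$ a *cap*. The agent keeps using $\pi_\lambda$ only while its remaining rate lies in the cap. Condition (C2) makes caps wide in the directions in which the spending of $\pi_\lambda$ can fluctuate.

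**Choosing the Multiplier.** A supergradient of $\varphi$ could leave the current rate at the edge of its cap. We instead tilt the cap until the current rate is its centroid. Such centered sections are a device of Caffarelli [1996].

**Lemma 4 (Centered Cap).** *Let $\varphi$ be a certificate with $\varphi(c)>0$. There are $\lambda$ with $\|\lambda\|_1\le\Lambda$ and a Euclidean norm $|\cdot|$ such that*
$$u(y)=\big(\varphi(y)-\varphi(c)+\eta-\lambda\cdot(y-c)\big)^+,\qquad P=\{u>0\}$$
*have the following properties.*

1. *$\int u\le\eta\operatorname{vol}(P)$.*
2. *If $|y|\le1$, then $c+y\in P$ and $\|y\|_\infty\le r$.*
3. *For all $z\in Q-Q$, $\ \eta|z|\le K\big(\eta+\operatorname{vol}(P)^{-1}\int_P|z\cdot\nabla u|\big)$.*

> **Algorithm 1: Lazy Re-Planning**
>
> Input: a certificate $\varphi$ and a rate $c\in\mathcal C$.
>
> 1. If $\varphi(c)\le0$, follow a fallback forever.
> 2. Take $\lambda$ and $|\cdot|$ from Lemma 4. Set $\delta=\ell_\lambda(c)-\varphi(c)+\eta$, and let $m\le J$ be the largest index with $\eta_m\ge\delta$.
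> 3. Set $c_0=c$. Follow $\pi_\lambda$, updating $c_{t+1}=(c_t-\hat C_t/H)/\gamma$, until the first time $\tau$ at which $\tau=L_m$ or $|c_\tau-c|>1/2$.
> 4. Replace $c$ by $c_\tau$ and return to step 1.

### 4.1 Algorithm Analysis

**Theorem 3 (Soundness).** *There is $\vartheta=\vartheta(n,\omega)>0$ such that, for every certificate $\varphi$ and every $c\in\mathcal C$, Algorithm 1 is admissible at rate $c$ and earns at least $H\varphi(c)$ in expectation.*

**Theorem 4 (Existence of Certificates).** *There are certificates $\varphi_1,\varphi_2$ with*
$$\sup_{\mathcal C}(f-\varphi_1)\le K\sqrt\eta,\qquad \int_{\mathcal C}(f-\varphi_2)\le K\eta(J+1)^2 .$$

The first certificate is given by a formula. The second minimizes a convex functional that resembles total-variation denoising [Rudin et al., 1992]. Cutting a cap off the minimizer cannot lower the functional, which gives (C2). Shifting the minimizer by a constant cannot lower it either, which gives the integral bound.

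*Proof of Theorem 1.* By (2) and Theorem 3, $\Delta\le H(f-\varphi)$ on $\mathcal C$ for every certificate $\varphi$. Apply Theorem 4, with $\eta H\le KD$ and $J+1\le\log_2(H/D)$. ∎

**Remark 2.** Besides $H$, $D$ and $\underline c$, the certificates depend on the model only through the unconstrained values $V_\lambda(b_0)$. A policy that is optimal for one multiplier is within $D$ of optimal for every multiplier within $\ell_1$-distance $D/(2H)$. A library of $(KH/D)^n$ unconstrained policies therefore serves all budgets. We make no claim about the running time of a numerical implementation.

## 5 Conclusion and Future Work

Over models with recovery time $D\le H$, the largest price of recursive constraints is $\Theta(\sqrt{DH})$ at the worst budget and $\Theta(D\log^2(2+H/D))$ on average over budgets. Re-planning with unconstrained policies attains both bounds, provided that its timing and its multipliers are chosen from a certificate.

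Several questions remain. Our constants are exponential in the number of constraints, and we do not know the right dependence. The lower-bound models grow with $H$, so a fixed finite POMDP with bounded recovery time might have a bounded average price. Finally, Algorithm 1 has not been evaluated experimentally.

# Appendix

## A Proof of Proposition 1

Add $\|\lambda\|_1$ to $R-\lambda\cdot C$ and divide by $1+\|\lambda\|_1$. Payoffs then lie in $[0,1]$, and the optimal value $V$ lies in $[0,H]$. We must show that $|V(b)-V(b_0)|\le D$.

If some policy leads from $b$ to $b'$ at a random time $\tau$, then
$$V(b)\ge\mathbb E[\gamma^\tau]V(b')\ge V(b')-\mathbb E\tau .$$
This proves part 1 and one direction of part 2. For the other direction, follow an optimal policy from $b$ until it reaches $b_0$. This gives $V(b)\le\mathbb E\tau+V(b_0)$.

For part 3, the convex function $V$ attains its maximum $V^*$ over all beliefs at a single state $s^*$. Take a deterministic optimal policy from $s^*$. Let $\alpha(s',o)\le V^*$ be the value of its continuation when the next state is $s'$ and the observation is $o$. From $V^*\le1+\gamma\,\mathbb E_{s^*}\alpha$ we get $\gamma\,\mathbb E_{s^*}[V^*-\alpha]\le1$.

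Run the same policy from $b$. The law of $(s',o)$ is then at most $1/p$ times its law from $s^*$. Hence $V(b)\ge\gamma V^*-1/p\ge V^*-1-1/p$. ∎

## B Proof of Lemma 1

*Part 1.* Let $V$ be the value of $\pi_\lambda$ for the reward $R-\lambda^+\!\cdot C$. Then
$$\mathbb E\sum_{t<\tau}\gamma^t(R_t-\lambda^+\!\cdot C_t)=V(b)-\mathbb E[\gamma^\tau V(b_\tau)]\ge Hg(\lambda^+)(1-\mathbb E\gamma^\tau)-D-2D(1+\Lambda).$$
Since $H(1-\gamma^\tau)=\sum_{t<\tau}\gamma^t$, the claim follows.

*Part 2.* Define $\bar R,\bar C$ by $w_j(\bar R,\bar C)=\mathbb E\sum_{t<L_j}\gamma^t(R_t,C_t)$. We have $w_j\ge L_j/2\ge D$. Hence $\beta=2D/w_j$ is at most $2$, and $\bar C+\beta\mathbf 1\in Q$.

For every $\mu\ge0$, the Bellman inequality gives
$$w_j(\bar R-\mu\cdot\bar C)\le V_\mu(b)-\gamma^{L_j}\mathbb EV_\mu(b_{L_j})\le w_jg(\mu)+2D(1+\|\mu\|_1).$$
Thus $\bar R-\beta\le\ell_\mu(\bar C+\beta\mathbf 1)$ for all $\mu\ge0$, and so $f(\bar C+\beta\mathbf 1)\ge\bar R-\beta$.

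Obtain $x$ from $\bar C+\beta\mathbf 1$ by raising the coordinates with $\lambda_i<0$ to $3$. The stated identity holds, and $f(x)\ge\bar R-\beta$ by monotonicity. Part 1 gives $\ell_\lambda(x)\le\bar R+\eta H/w_j+\beta\Lambda$. Therefore
$$\ell_\lambda(x)-f(x)\le\frac{5D(1+\Lambda)}{w_j}\le\frac{10D(1+\Lambda)}{L_j}\le\eta_j .\qquad∎$$

## C Proof of Lemma 2

For each $j\le m$, divide $[0,L_m)$ into consecutive *level-$j$ blocks* of length $L_j$. For a block $I$, let $Y_I=\sum_{k\in I}\gamma^k(\hat C_k-c)$. Let $A_I$ be its conditional expectation given the history at the start of $I$.

We have $c\in M_j(\lambda)$. Also $|2\cdot\mathbf 1_+|\le N_0$, because $M_0(\lambda)=Q$. Lemma 1(2) therefore gives, at level $j$,
$$|A_I|\le a_j:=L_jN_j+L_0N_0 .$$
Let $F_j(t)$ be the sum of $A_I$ over the level-$j$ blocks that start before $t$. Then
$$Y_t=\big(Y_t-F_0(t)\big)+\sum_{j<m}\big(F_j(t)-F_{j+1}(t)\big)+F_m(t),$$
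and $|F_m(t)|\le a_m$.

Suppose a level-$(j+1)$ block $I$ has first half $I'$ and second half $I''$. Then $A_{I'}+A_{I''}-A_I$ equals $A_{I''}$ minus its conditional expectation at the start of $I$. As $I$ varies, these are martingale differences with second moments at most $a_j^2$. The quantity $F_j(t)-F_{j+1}(t)$ is one of their partial sums, minus at most one term $A_{I''}$. By Doob's inequality, $\max_t|F_j(t)-F_{j+1}(t)|$ has $L^2$ norm at most $3a_j\sqrt{L_m/L_j}$.

At level $0$ we have $|Y_I|\le L_0N_0$. The quantity $Y_t-F_0(t)$ is a partial sum of the martingale differences $Y_I-A_I$, up to a remainder of norm at most $L_0N_0$. Its maximal norm therefore has $L^2$ norm at most $3a_0\sqrt{L_m/L_0}$.

Finally,
$$a_j\sqrt{L_m/L_j}=N_j\sqrt{L_jL_m}+2^{-j/2}N_0\sqrt{L_0L_m},$$
and summing over $j$ proves the lemma. ∎

## D Proof of Lemma 3

If $\|\lambda\|_1\le\Lambda$, then $f(y)-\lambda\cdot y\le\ell_\lambda(0)$ on $Q$. This gives part 2. For part 3, restrict the integral to $c+[-h,h]^n$ and apply Jensen's inequality. On this cube $f\ge f(c)-\Lambda h$, and $\lambda\cdot(x-c)$ has mean zero.

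For part 1, let $X$ have the log-concave density $p(y)\propto e^{(f(y)-\lambda\cdot y)/\eta_j}$ on $Q$. Put
$$\theta=(\mu-\lambda)/\eta_j,\qquad W=-\theta\cdot(X-\mathbb EX),\qquad a=\mathbb EW^+=\tfrac12\mathbb E|W| .$$
Then $B_j(\mu,\lambda)=\eta_j\log\mathbb Ee^W$. By Jensen's inequality,
$$\mathbb Ee^W=\mathbb E[e^W-W]\ge\mathbb E[e^{W^+}-W^+]\ge e^a-a\ge\cosh a .$$

It remains to show that $|\theta\cdot z|\le2^{n+4}a$. Every $x\in M_j(\lambda)$ has $p(x)\ge e^{-1}\sup p$. Log-concavity then gives $p((x+y)/2)\ge e^{-1/2}p(y)$ for all $y\in Q$. Let $\chi(y)=|\theta\cdot(y-\mathbb EX)|$. Convexity of $\chi$ and a change of variables give
$$\tfrac12\chi(x)\le\mathbb E\,\chi\big(\tfrac{x+X}2\big)\le e^{1/2}2^n\,\mathbb E\chi(X)\le2^{n+2}a .$$
Apply this to the two points of $M_j(\lambda)$ whose difference is $z$. ∎

## E Proof of Lemma 4

We use two classical facts [Schneider, 2014]. A bounded open convex set $P\subset\mathbb R^n$ with centroid $c$ satisfies $-(P-c)\subset n(P-c)$ (Minkowski–Radon). Every norm on $\mathbb R^n$ is within a factor $\sqrt n$ of a Euclidean norm (John).

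By (C1), $\operatorname{dep}(c)>2r$, $\varphi(c)\le1$, and $\varphi\ge-2$ on $c+[-r,r]^n$.

*Centering.* Let $v_\lambda(y)=\varphi(y)-\varphi(c)+\eta-\lambda\cdot(y-c)$. The convex function $\lambda\mapsto\int_Qv_\lambda^+$ tends to infinity with $\|\lambda\|_1$, so it has a minimizer $\lambda$. Since $v_\lambda$ is concave and $v_\lambda(c)>0$, its zero set lies in the boundary of the convex set $P$ and has measure zero. Differentiating under the integral gives $\int_P(y-c)\,dy=0$. Thus $c$ is the centroid of $P$, and Jensen's inequality gives part 1.

*The slope.* For $y\in P$, the point $y'=c-(y-c)/n$ lies in $P$, and $c=(y+ny')/(n+1)$. Concavity gives $v_\lambda(y)\le(n+1)\eta$. This bound also holds outside $P$. At $y=c-r\operatorname{sign}(\lambda)$ it yields $r\|\lambda\|_1\le3+n\eta\le4$, so $\|\lambda\|_1\le\Lambda$.

*The norm.* Let $\|\cdot\|_P$ be the norm with open unit ball $P-P$, and let $P'=c+\frac r3(P-c)$. Then $P'\subset P\cap(c+[-r,r]^n)$. By concavity, $u\ge\eta/2$ on $P'$. Since $P-P\subset(n+1)(P-c)$, John's theorem provides a Euclidean norm $|\cdot|\le K\|\cdot\|_P$ whose closed unit ball lies in $P'-c$. This gives part 2.

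*Part 3.* If $\|z\|_P\le3/r$, then $|z|\le K$ and we are done. Otherwise, $z/\|z\|_P$ has maximum norm less than $r$. For every $y\in P'$, the point $y+z/\|z\|_P$ then lies in $Q^\circ$ but not in $P$, so $u$ vanishes there.

On each line $t\mapsto y+tz$ that meets $P'$, we thus have $\int|z\cdot\nabla u|\,dt\ge\eta/2$. The line stays in $P'$ for a parameter interval of length at most $1/\|z\|_P$. By Fubini's theorem,
$$\int_P|z\cdot\nabla u|\ge\frac\eta2\|z\|_P\operatorname{vol}(P')=\frac\eta2\Big(\frac r3\Big)^n\|z\|_P\operatorname{vol}(P).\qquad∎$$

## F Proof of Theorem 3

Call one execution of steps 2–4 a *phase*, and consider a phase that starts at rate $c$. The constants in Lemmas 2 and 4, and those in this proof, do not depend on $\vartheta$.

By (C1) and $\varphi(c)>0$, we have $\eta_J\le\delta\le1+3\Lambda+\eta\le\eta_0$. So $m$ exists, and $\eta_m/2<\delta\le\eta_m$. Also $\ell_\lambda(c)-f(c)\le\delta$, so $c\in M_m(\lambda)$. The function $u$ of Lemma 4 equals $(\varphi-\ell_\lambda+\delta)^+$.

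*Step 1: the cap is wide.* For $j\le m$, choose $z_j\in M_j(\lambda)-M_j(\lambda)$ with $|z_j|=N_j$. Let $q_j$ be the average of $|z_j\cdot\nabla u|$ over $P$. On $P$ we have $\nabla u=\nabla\varphi-\lambda$. Combining (C2), Lemma 3(1), Lemma 4(1) and Jensen's inequality gives
$$\sum_{j\le m}\varepsilon_j\eta_j\,\rho(2^{-n-4}q_j/\eta_j)\le\delta\eta\le\eta_m\eta .$$
Each value of $\rho$ in this sum is at most $\eta/\varepsilon_j\le1$, and $\rho(y)\ge y^2/4$ whenever $\rho(y)\le1$. Hence $\sum_{j\le m}\varepsilon_jq_j^2/\eta_j\le K\eta_m\eta$. By Cauchy–Schwarz,
$$\sum_{j\le m}\frac{q_j}{\sqrt{\eta_j\eta_m}}\le K\Big(\sum_j\frac\eta{\varepsilon_j}\Big)^{1/2}\le K\sqrt\vartheta .$$
Lemma 4(3) and $\eta_jL_j=16\eta H$ now give
$$\Gamma:=\frac1H\sum_{j\le m}N_j\sqrt{L_jL_m}\le K\sum_{j\le m}\frac{\eta+q_j}{\sqrt{\eta_j\eta_m}}\le K\Big(\frac{\eta}{\eta_m}+\sqrt\vartheta\Big)\le K\sqrt\vartheta .$$

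*Step 2: the phase is long and ends inside the cap.* The update rule gives $c_t-c=-\gamma^{-t}Y_t/H$, and $\gamma^{-t}\le2$ for $t\le L_m$. By Lemma 2 and Chebyshev's inequality, $\Pr(\tau<L_m)\le K\Gamma^2$. Fix $\vartheta$ so small that this probability and $\Gamma$ are both at most $1/2$. Then
$$\delta(1-\mathbb E\gamma^\tau)\ge\frac{\eta_m}2\cdot\frac{1-\gamma^{L_m}}2\ge\frac{\eta_mL_m}{8H}=2\eta.\tag{3}$$

For $t<\tau$, Lemma 4(2) gives $c_t\in Q$. Since $\hat C_t\in Q$ as well,
$$|c_{t+1}-c_t|=\frac{|c_t-\hat C_t|}{\gamma H}\le\frac{2N_0}H\le\Gamma\le\frac12 .$$
Hence $|c_\tau-c|\le1$ on every history. By Lemma 4(2) and $\operatorname{dep}(c)>2r$,
$$c_\tau\in Q^\circ,\qquad c_\tau\ge\underline c,\qquad \varphi(c_\tau)\ge\ell_\lambda(c_\tau)-\delta.\tag{4}$$

*Step 3: reward.* The identity $c=H^{-1}\sum_{t<\tau}\gamma^t\hat C_t+\gamma^\tau c_\tau$ is a convex combination, and $\ell_\lambda$ is affine. By Lemma 1(1), (4) and (3),
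$$\begin{aligned}\mathbb E\Big[\frac1H\sum_{t<\tau}\gamma^tR_t+\gamma^\tau\varphi(c_\tau)\Big]&\ge\ell_\lambda(c)-\eta-\delta\,\mathbb E\gamma^\tau\\&=\varphi(c)-2\eta+\delta(1-\mathbb E\gamma^\tau)\ \ge\ \varphi(c).\end{aligned}$$
Iterate this over $k$ phases, stopping if the fallback begins. The terminal term is nonpositive in that case, and at most $\gamma^k$ otherwise. Rewards are nonnegative, so letting $k\to\infty$ proves the reward bound.

*Step 4: admissibility.* Now count time from the start of the algorithm, and let $c$ be the initial rate. At the end $t$ of every phase,
$$\sum_{k<t}\gamma^kC_k+\gamma^tHc_t\le Hc,\qquad c_t\ge\underline c\ge0 .$$
If the phases continue forever, this gives (1). If the fallback begins at time $t$, it adds at most $\gamma^tH\underline c$, and (1) again holds. ∎

## G Proof of Theorem 4

Since $\vartheta$ is now fixed, $\eta_J\le K\eta$ and $2^J\le K/\eta$.

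We use the following inequality. If $u$ is the positive part of a finite concave function on $Q^\circ$, and $x\in Q^\circ$, then
$$\int_Q(x-y)\cdot\nabla u(y)\,dy\le n\int_Qu.\tag{5}$$
To see this, note that $u$ is bounded, locally Lipschitz, and unimodal along each ray from $x$. So its radial derivative is integrable. On a ray of length $l$,
$$-\int_0^lt^nu'(t)\,dt=n\int_0^lt^{n-1}u(t)\,dt-l^nu(l-).$$
Dropping the last term and integrating over directions gives (5).

### G.1 The First Certificate

Take $\varepsilon_j=4\eta2^{j/2}/\vartheta$. Then $\sum_j\eta/\varepsilon_j\le\vartheta$ and $\sum_{j\le J}\varepsilon_j\le K\sqrt\eta$. Put
$$\delta_0=K_0\sqrt\eta,\qquad t_j=n\varepsilon_j/\delta_0,\qquad t=\sum_{j\le J}t_j .$$
Choose the constant $K_0$ so large that $t\le1/(3+6\Lambda)$ and $\delta_0\ge\eta_J$. With $\tilde g(\lambda)=\max_{x\in Q}[\tilde f(x)-\lambda\cdot x]$, define
$$\psi=(1-t)\tilde g+\sum_{j\le J}t_jG_j,\qquad \varphi_1(c)=\min_{\lambda\in\mathbb R^n}[\psi(\lambda)+\lambda\cdot c]-\delta_0 .$$
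For $c\in Q^\circ$, the function $\tilde g(\lambda)+\lambda\cdot c$ tends to infinity with $\|\lambda\|_1$. The other terms are bounded below by Lemma 3(3). So the minimum exists, and $\varphi_1$ is concave.

*Condition (C1) and the error.* For $\|\lambda\|_1\le\Lambda$ we have $\tilde g(\lambda)+\lambda\cdot c\le\ell_\lambda(c)$. With Lemma 3(2), this gives $\varphi_1\le f-\delta_0$.

If $\operatorname{dep}(c)\le2r$, let $\lambda$ be the slope of an affine piece of $\zeta$ that is active at $c$. Then $\|\lambda\|_1\le\Lambda$ and $\tilde g(\lambda)+\lambda\cdot c\le-1/2$. Hence
$$\varphi_1(c)\le-(1-t)/2+t(1+3\Lambda)\le0 .$$

If $\operatorname{dep}(c)\ge r$, apply Lemma 3(3) with $h=r2^{-j}$. Since $\tilde g(\lambda)+\lambda\cdot c\ge\tilde f(c)$ and $t_j\le K\sqrt\eta\,2^{j/2}$,
$$\varphi_1(c)\ge\tilde f(c)-\delta_0-K\sum_jt_j(j+1)2^{-j}\ge\tilde f(c)-K\sqrt\eta .$$
This is at least $-2$ for small $\eta$. It also gives the stated error on $\mathcal C$.

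*Condition (C2).* Fix $\lambda$ and $\delta$ for which $u$ is not identically zero. Then $\delta>\delta_0$. Let $\tilde x$ attain the maximum in $\tilde g(\lambda)$, and put $x=(1-t)\tilde x+\sum_jt_jx_j(\lambda)$. This point lies in $Q^\circ$.

Let $\varphi_1$ be differentiable at $y$. A minimizing $\mu$ in the definition of $\varphi_1(y)$ is a supergradient at $y$, so $\mu=\nabla\varphi_1(y)$. Using $\tilde g(\mu)\ge\tilde g(\lambda)-\tilde x\cdot(\mu-\lambda)$, and then the minimality of $\mu$, we get
$$\sum_jt_jB_j(\mu,\lambda)\le\psi(\mu)-\psi(\lambda)+x\cdot(\mu-\lambda)\le(x-y)\cdot(\mu-\lambda).$$
On $\{u>0\}$ we have $\mu-\lambda=\nabla u(y)$. Integrate over this set, apply (5), and multiply by $\delta_0/n$. This gives (C2).

### G.2 The Second Certificate

Take every $\varepsilon_j$ equal to $\varepsilon=\eta(J+1)/\vartheta$, and put
$$\kappa=\eta_J+n\varepsilon(J+1)\le K\eta(J+1)^2 .$$
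Note that $\kappa\to0$ as $\eta\to0$. Over concave functions $\varphi:Q^\circ\to\mathbb R$, minimize
$$\mathcal E(\varphi)=\int_Q\Big\{\tfrac12\big((\tilde f-\varphi)^+\big)^2+\kappa\varphi+\varepsilon\sum_{j=0}^J\big[G_j(\nabla\varphi)+y\cdot\nabla\varphi\big]\Big\}dy .$$

*Existence.* The first two terms together are at least $\kappa|\varphi|-K$. Lemma 3(3), with $h$ the distance from $y$ to $\partial Q$, bounds the third term below by an integrable function independent of $\varphi$. Since $\mathcal E(0)<\infty$, a minimizing sequence is bounded in $L^1$. By concavity it is locally uniformly bounded.

A subsequence therefore converges locally uniformly to a concave function, with gradients converging almost everywhere [Rockafellar, 1970, Theorems 10.9, 24.5 and 25.5]. By Fatou's lemma, the limit $\varphi_2$ is a minimizer.

*Shifting.* Differentiating $\mathcal E(\varphi_2+s)$ in the real number $s$ at $0$ gives
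$$\int_Q(\tilde f-\varphi_2)^+=3^n\kappa.\tag{6}$$

*Cutting.* Let $\ell\ge\tilde f$ be affine on $Q$ with slope $\lambda$. Let $\delta\ge0$ and $u=(\varphi_2-\ell+\delta)^+$. The function $\varphi_2-u=\min(\varphi_2,\ell-\delta)$ is concave. Replacing $\varphi_2$ by it changes the three terms of $\mathcal E$ as follows.

- The first rises by at most $\delta\int u$, because $\tilde f-(\ell-\delta)\le\delta$.
- The second falls by $\kappa\int u$.
- The third falls by $\varepsilon\sum_j\int_{\{u>0\}}\big[B_j(\nabla\varphi_2,\lambda)-(x_j(\lambda)-y)\cdot\nabla u\big]dy$.

Minimality and (5) imply
$$\varepsilon\sum_j\int_{\{u>0\}}B_j(\nabla\varphi_2,\lambda)\le\big(\delta-\kappa+n\varepsilon(J+1)\big)\int u=(\delta-\eta_J)\int u.\tag{7}$$
Taking $\ell=\ell_\lambda$ proves (C2).

*Condition (C1) and the error.* The left side of (7) is nonnegative, so $u=0$ whenever $\delta<\eta_J$. Since $\tilde f$ is the infimum of its affine majorants, $\varphi_2\le\tilde f-\eta_J$. This gives the first two parts of (C1).

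If $\operatorname{dep}(c)\ge r$, then $\tilde f\ge-1$ on $c+(-r,r)^n$. By concavity, $\varphi_2(c)$ is at least the average of $\varphi_2$ over this cube. So (6) gives
$$\varphi_2(c)\ge-1-3^n\kappa/(2r)^n\ge-2$$
for small $\eta$. Finally, (6) gives $\int_{\mathcal C}(f-\varphi_2)\le3^n\kappa\le K\eta(J+1)^2$. ∎

## H Proof of Theorem 2

Notation introduced in this section is local to it. Put $d=\lfloor D/3\rfloor$, so that $D/5\le d\le H/3$. For $l\le H/2$ we have $\gamma^l\ge1/2$ and $w(l):=H(1-\gamma^l)\ge l/2$. We use Khintchine's inequality for independent fair signs:
$$\mathbb E\Big|\sum_ia_i\xi_i\Big|\ge\Big(\tfrac13\sum_ia_i^2\Big)^{1/2}.$$

### H.1 The Worst Budget

This model is a slowed-down version of the standard degenerate example in revenue management [Bumpensanti and Wang, 2020].

Divide time into blocks of length $d$. Block $0$ has size $1/2$. Each later block has size $0$ or $1$, determined by a fair coin that is observed at its start. Working earns and costs the size of the current block. Idling earns and costs nothing.

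Let $Z$ be the discounted sum of the sizes over all steps, so $\mathbb EZ=H/2$. At every state, $V_\lambda$ is within $d/2$ of $(1-\lambda)^+H/2$. So $D$ is a recovery time.

For $c\ge1/2$, always working is feasible in expectation and earns $H/2$. By (1), an admissible policy earns at most $\mathbb E\min(Z,Hc)$. Moreover,
$$\operatorname{Var}Z=\frac{w(d)^2\gamma^{2d}}{4(1-\gamma^{2d})}=\frac{w(d)H\gamma^{2d}}{4(1+\gamma^d)}\ge\frac{dH}{48}.$$
Symmetry and Khintchine's inequality give
$$\Delta(c)\ge\mathbb E(Z-Hc)^+\ge\frac{\sqrt{dH}}{24}-H\Big(c-\frac12\Big).$$
This proves the first bound. It also gives $\int_{1/2}^1\Delta\ge d/1152$, which proves the second bound when $H/D$ is bounded.

### H.2 An Interval of Budgets

*The disturbance.* Let $N=\lfloor\log_2(H/d)\rfloor$, and let $l_j=2^jd\le H/2$ for $0\le j<N$. Level-$j$ blocks are consecutive time intervals of length $l_j$. An independent fair sign $\xi_t$ is revealed after each step $t$.

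Let $\sigma_j(t)$ be the sign of the sum of the $\xi$'s over the level-$j$ block preceding the one that contains $t$. It is $0$ in the first block, or if that sum vanishes. With $\alpha=1/128$, put
$$X_t=\alpha\sum_{j<N}2^{-j/2}\sigma_j(t),\qquad Z=\sum_t\gamma^tX_t .$$
Then $|X_t|\le1/32$, and both $X_t$ and $Z$ are symmetric about $0$.

Let $W=\sum_t\gamma^t\xi_t$, so $\mathbb EW^2\le H$. In a block of length $l$, each $\xi_t$ has the same covariance $m_l$ with the sign of the block's sum. Khintchine's inequality gives $m_l\ge(3l)^{-1/2}$. For $l=l_j$, summing over blocks gives
$$\mathbb E\Big[W\sum_t\gamma^t\sigma_j(t)\Big]=\frac{m_l\,w(l)^2\gamma^l}{1-\gamma^{2l}}=\frac{m_l\,w(l)H\gamma^l}{1+\gamma^l}\ge\frac{H\sqrt l}{11}.$$
Hence $\mathbb E[WZ]\ge\alpha NH\sqrt d/11$. By Cauchy–Schwarz,
$$\mathbb EZ^2\ge\alpha^2N^2dH/121.\tag{8}$$

*The model.* The *modes* $a$ form a finite grid in $[1/4,3/4]$ that contains both endpoints and has spacing at most $1/H$. There are three kinds of action.

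| Action | Cost | Reward |
|---|---|---|
| idle | $0$ | $1/4$ |
| prepare | $0$ | $0$ |
| work in mode $a$ | $a+X_t$ | $\frac7{32}+\frac{a^2}2+(\frac34-a)(a+X_t)$ |

Work in mode $a$ is allowed only directly after work in the same mode, or after $d$ consecutive preparation steps. Any other attempt to work counts as preparation.

Rewards and costs lie in $[0,1]$. The state is finite. It records the time modulo $l_{N-1}$, the last $2l_{N-1}$ signs (initially zeros), the current mode if there is one, and the preparation count capped at $d$.

For $c\in[1/4,3/4]$, put $\lambda=3/4-c$ and $g=7/32+c^2/2$. Define the *deficit* $e_t=g+\lambda C_t-R_t$. With $v=a-c$,
$$e_t=\begin{cases}v^2/2+vX_t&\text{when working},\\ g\ge1/4&\text{when preparing},\\ c^2/2-1/32\ge0&\text{when idle}.\end{cases}$$

*Exploiting the disturbance does not pay for the preparation.* A *run* is a maximal interval $[t,\tau)$ of work steps, and $v$ is constant on it. Let $\mathcal F_t$ be the history up to and including the action at time $t$. The endpoints of each run are stopping times for this filtration. Put $\bar w=\mathbb E[\sum_{t\le k<\tau}\gamma^{k-t}\mid\mathcal F_t]$.

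Given $\mathcal F_t$, the variable $\sigma_j(k)$ has mean zero for $k\ge t+2l_j$. The same holds with $\tau$ in place of $t$. Writing the sum over $[t,\tau)$ as the difference of the sums over $[t,\infty)$ and $[\tau,\infty)$, we obtain
$$\Big|\mathbb E\Big[\sum_{t\le k<\tau}\gamma^{k-t}X_k\,\Big|\,\mathcal F_t\Big]\Big|\le\alpha\sum_j2^{-j/2}\min(\bar w,4l_j)\le14\alpha\sqrt{d\bar w}.$$
The last step sums two geometric series, each with ratio $2^{-1/2}$ and largest term at most $2\sqrt{d\bar w}$. Consequently,
$$\mathbb E\Big[\sum_{t\le k<\tau}\gamma^{k-t}\Big(\frac{v^2}4+vX_k\Big)\,\Big|\,\mathcal F_t\Big]\ge\frac{v^2\bar w}4-14\alpha|v|\sqrt{d\bar w}\ge-196\alpha^2d\ge-\frac d{64}.$$

Each run is preceded by its own $d$ preparation steps, each with discount weight at least $\gamma^t$. Charging $1/64$ to each of them shows that every policy satisfies
$$\mathbb E\sum_t\gamma^te_t\ge\mathbb E\sum_t\gamma^te_t',\qquad e'_t=\begin{cases}v^2/4&\text{when working},\\15/64&\text{when preparing},\\c^2/2-1/32&\text{when idle}.\end{cases}\tag{9}$$
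From any other reachable state, (9) holds with an additive loss of at most $d/64$, since only the first run can have been prepared earlier.

*Recovery time.* For $\lambda\in[0,1/2]$, this gives $V_\lambda\le Hg+d$ at every reachable state. Preparing for $d$ steps and then working forever with $|v|\le1/H$ gives $V_\lambda\ge Hg-2d$. For $\lambda>1/2$, idling and monotonicity in $\lambda$ give $H/4\le V_\lambda\le V_{1/2}\le H/4+d$. Since $3d\le D$, the model has recovery time $D$. Idling is a fallback at rate $0$.

*The price.* Let $c\in[1/2,3/4]$. Prepare for $d$ steps, then work forever in the largest mode $a\le c$. Since $\mathbb EX_t=0$, this policy is feasible in expectation, and
$$U(c)\ge H(g+\lambda c)-2d .$$

Now take any admissible policy, and put $y_t=C_t-c-X_t$. We have $y_t=v$ when working and $|y_t|\le1$ otherwise, so $e'_t\ge y_t^2/16$. By (1), $\sum_t\gamma^ty_t\le-Z$ almost surely. Cauchy–Schwarz and the symmetry of $Z$ give
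$$\mathbb E\sum_t\gamma^te'_t\ge\frac{\mathbb E\big[(\sum_t\gamma^ty_t)^2\big]}{16H}\ge\frac{\mathbb E[(Z^+)^2]}{16H}=\frac{\mathbb EZ^2}{32H}.$$
By (9) and $V_C^\pi\le Hc$, the policy earns at most $H(g+\lambda c)-\mathbb EZ^2/(32H)$. With (8),
$$\Delta(c)\ge\frac{\alpha^2}{3872}\,dN^2-2d\qquad\text{for all }c\in[1/2,3/4].$$
Once $H/D$ exceeds an absolute constant, the right side is at least a constant multiple of $D\log^2(2+H/D)$. Together with Section H.1, this proves the theorem. ∎
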